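# Relevant Source Discovery: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Atan and van der Schaar study a bandit problem in which only $R$ of $D$ information sources can be consulted before each decision. Their main theorem states that the regret of the algorithm RS-UCB is at most $A_1\ln N+A_2$ with probability 1. We show that this theorem is false, so it has no proof as stated. For every $R\ge2$ there is an instance on which RS-UCB has regret $\Omega(N^{2/3})$, both almost surely and in expectation. Moreover, no policy can satisfy the bound with probability 1 at every horizon, even for $R=1$. We then add one rule to RS-UCB and give a short, self-contained proof of the claimed bound for the repaired algorithm, with the original assumptions and constants. The bound holds in expectation for every $N$, and with probability 1 for all large $N$.

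## I. Introduction

A decision maker with a limited observation budget has two things to learn: which sources affect its rewards, and how to act on what they report. Atan and van der Schaar [AS] propose RS-UCB for this task. The algorithm ranks sources by an optimistic estimate of their relevance and runs UCB on the information from the top $R$. The main result of [AS] is a logarithmic regret bound that grows only linearly with $D$.

A simpler proof of that result has to begin with a correction, because the statement fails for two separate reasons. The first is confounding. When several sources are observed together, the action depends on all of them, and this biases the reward averages that measure the relevance of each one. If the learner nearly always earns reward 1, every source looks irrelevant. The second reason is the phrase "with probability 1". At a fixed horizon it covers every possible information sequence, including those on which an irrelevant source nearly copies a relevant one.

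We remove the confounding by measuring relevance only in rounds whose action is fixed in advance. This also shortens the analysis. The relevance metric becomes a maximum of sample means, up to a small error, so a single deviation inequality controls it. The two regret bounds that [AS] treat separately then follow from one counting argument, which needs no lower bound on the probabilities of individual observations.

Our contributions are the following:

- We prove the regret bounds of [AS], with their constants, for the repaired algorithm (Theorem 1 and Corollary 1).
- For $R=1$, we show that the unmodified algorithm satisfies an almost sure asymptotic version of the bound (Proposition 1).
- We show that the algorithm and the mode of the guarantee both have to change (Theorems 2 and 3).
- We extend the proof to the case in which different actions have different relevant sources (Theorem 4).

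## II. Related Work

The closest work is [AS], from which we take the model, the relevance metric and both confidence widths. Its text gives proof sketches and refers to a supplement that we have not seen. Our counterexamples concern the statements themselves, and we know of no earlier refutation of them. Relevance learning with fully observed contexts is studied in [Tekin and van der Schaar, 2015].

The bias behind our first counterexample is a known phenomenon. In a related paper on costly observations, [Atan and van der Schaar, 2016] remark that updating the reward estimate of a sub-vector of the observed information would bias it. They keep separate estimates for each subset of sources and obtain $\tilde O(\sqrt N)$ regret, with a factor that grows with the number of subsets. [Merkov et al., 2025] describe similar confounding in recommender systems. We show that this bias forces polynomial regret on RS-UCB, and that it can be removed while keeping the dependence on $D$ linear.

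The ingredients of the repair are also known. Keeping a separate estimator built from forced samples appears in [Goldenshluger and Zeevi, 2013]. Selecting by an upper confidence bound and accepting by a lower one is the method of good arm identification [Kano et al., 2019]. In sparse bandits, [Kwon et al., 2017] explore until a known number of arms appear to have positive mean, and then run UCB. Writing an $\ell_1$ norm as a maximum over signs is the standard device behind [Weissman et al., 2003]. Our analysis of action selection is that of [Auer et al., 2002], and Theorem 3 uses the usual two-point method [Tsybakov, 2009].

## III. Problem Formulation

### A. Preliminaries

The pairs $(\boldsymbol x_n,\boldsymbol y_n)$, $n\ge1$, are i.i.d. with unknown law $\mathbb D$. Coordinate $d$ of the information vector $\boldsymbol x=(x_1,\dots,x_D)$ has support $\mathcal X_d$, with $|\mathcal X_d|\le M$. The vector $\boldsymbol y\in[0,1]^K$ lists the rewards of the $K$ actions. We take $K,M\ge2$, since otherwise the regret or the relevance gaps defined below vanish.

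In round $n$, the decision maker selects a set $\mathcal O_n$ of at most $R$ sources and sees the restriction $\hat{\boldsymbol x}_n$ of $\boldsymbol x_n$ to that set. It then plays an action $a_n$ and sees the reward of that action. We regard any randomness used by the policy as drawn in advance, and so as part of the past.

### B. Assumptions

**Assumption 1** (as in [AS]). *There is a minimal set $\mathcal R$ of $R$ sources such that $\mathbb E(y_a\mid\boldsymbol x)=\mathbb E(y_a\mid\boldsymbol x_{\mathcal R})$ for every action $a$. The sources $x_1,\dots,x_D$ are independent.*

Write $\bar y_a=\mathbb E y_a$ and $\bar y_a^d(x)=\mathbb E(y_a\mid x_d=x)$. The relevance gaps are $\delta_a^d(x)=|\bar y_a^d(x)-\bar y_a|$. They vanish for $d\notin\mathcal R$, because $\mathbb E(y_a\mid\boldsymbol x)$ is then independent of $x_d$. Define

$$
\delta_{\min}=\min_{d\in\mathcal R}\min_{a,x}\delta_a^d(x),\qquad
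\delta_{\exp}=\min_{d\in\mathcal R}\mathbb E\min_a\delta_a^d(x_d),\qquad
p_{\min}=\min_{d\in\mathcal R}\min_{x}\mathbb P(x_d=x).
$$

**Remark 1.** Table II of [AS] describes $\delta_{\min}$ in words as a gap over $d\in\mathcal R$, but its formula takes the minimum over all sources. That formula gives zero whenever an irrelevant source exists, which would make the main theorem vacuous. We follow the words.

### C. Problem Definition

For a value $z$ of $\boldsymbol x_{\mathcal R}$, let $\bar y_a(z)=\mathbb E(y_a\mid\boldsymbol x_{\mathcal R}=z)$ and $\Delta_a(z)=\max_{a'}\bar y_{a'}(z)-\bar y_a(z)$. Call $(z,a)$ *suboptimal* if $\Delta_a(z)>0$. With sums over suboptimal pairs, put

$$H=\sum\Delta_a(z)^{-1},\qquad S=\sum\Delta_a(z).$$

The loss of a run, and the two regrets considered in [AS], are

$$
L_N=\sum_{n=1}^N\Delta_{a_n}(\boldsymbol x_{\mathcal R,n}),\qquad
\mathrm{Reg}_N(\boldsymbol x^N)=\mathbb E(L_N\mid\boldsymbol x^N),\qquad
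\overline{\mathrm{Reg}}_N=\mathbb E L_N,
$$

where $\boldsymbol x^N=(\boldsymbol x_1,\dots,\boldsymbol x_N)$. Theorems 1 and 2 of [AS] make the following claims about RS-UCB.

**Claim A.** *If $\delta_{\min}>0$, then $\mathrm{Reg}_N(\boldsymbol x^N)\le A_1\ln N+A_2$ with probability 1, where*

$$
A_1=8H+32KMD\,\delta_{\min}^{-2},\qquad
A_2=D+\tfrac{2\pi^2}{3}K(M+1)RD+\big(1+\tfrac{\pi^2}{3}\big)S.
$$

**Claim B.** *If $\delta_{\exp}>0$ and $p_{\min}>0$, then $\overline{\mathrm{Reg}}_N\le A_3\ln N+A_4$, where*

$$
A_3=8H+128KMD\,\delta_{\exp}^{-2}+8Rp_{\min}^{-2},\qquad
A_4=(R+1)D+\tfrac{5\pi^2}{6}K(M+1)RD+\big(1+\tfrac{\pi^2}{3}\big)S.
$$

## IV. Upper Confidence Bounds with Probing

We first recall RS-UCB. All counters refer to rounds before the current round $n$. Let $T^d$ count the rounds in which source $d$ was observed. Of these, $T^d(x)$ had $x_d=x$. Of those, $T_a^d(x)$ had action $a$, with average reward $\hat y_a^d(x)$. Put $\hat y_a^d=\sum_x T^d(x)\hat y_a^d(x)/T^d$ and

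$$
\widehat{\mathrm{Rel}}_d=\sum_{a,x}\frac{T_a^d(x)}{T^d}\,\big|\hat y_a^d(x)-\hat y_a^d\big|,\qquad
\mathrm{ind}_d=\widehat{\mathrm{Rel}}_d+\sqrt{\frac{8KM\ln n}{T^d}}.
\tag{1}
$$

After trying every source, RS-UCB selects the $R$ sources of largest index. It then applies the *UCB rule*. This rule plays an action not yet tried with $(\mathcal O_n,\hat{\boldsymbol x}_n)$ if there is one, and otherwise maximizes

$$
\hat y_a(\hat{\boldsymbol x}_n)+\sqrt{2\ln n/T_a(\hat{\boldsymbol x}_n)}.
\tag{2}
$$

Here $T_a$ and $\hat y_a$ are the number of plays and the average reward of $a$ with the same sources and the same information. Our results hold for any tie-breaking rule, and for any value in $[0,1]$ assigned to an empty average.

The repaired algorithm, *Probing RS-UCB*, is shown in Figure 1. When the lower confidence bound on the relevance of a selected source is not positive, it plays the fixed action 1. We call such a round a *probe*, and we compute (1) from probes alone.

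Explicitly, suppose that $d$ has been observed in $P^d=t\ge1$ probes, with values $u_1,\dots,u_t$ and rewards $v_1,\dots,v_t$ of average $\bar v$. The two terms of the index (1) become

$$
\hat\rho_d=\frac1t\sum_{x\in\mathcal X_d}\Big|\sum_{i:\,u_i=x}(v_i-\bar v)\Big|,\qquad
b_d=\sqrt{\frac{8KM\ln n}{t}}.
$$

If $P^d=0$, set $\hat\rho_d=0$ and $b_d=\infty$.

> **for** $n=1,2,\dots$
>
> 1. Select as $\mathcal O_n$ the $R$ sources with the largest $\hat\rho_d+b_d$.
> 2. *Probe:* if $\hat\rho_d\le b_d$ for some $d\in\mathcal O_n$, play action 1 and add the outcome to the probe sample of every source in $\mathcal O_n$.
> 3. *UCB round:* otherwise, apply the UCB rule and update $T_a$ and $\hat y_a$.

*Fig. 1: Probing RS-UCB. It needs no knowledge of the gaps or the horizon.*

## V. Analysis

### A. Preliminaries

The statistic $\hat\rho_d$ estimates $\rho_d=\mathbb E\,\delta_1^d(x_d)$. From the definitions,

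$$
\rho_d=0\ \text{ for } d\notin\mathcal R,\qquad
\rho:=\min_{d\in\mathcal R}\rho_d\ \ge\ \delta_{\exp}\ \ge\ \delta_{\min}.
\tag{3}
$$

We use Hoeffding's inequality in its standard form for adaptively selected samples.

**Lemma 1.** *Let $(\mathcal F_n)$ be a filtration and let $I_n\in\{0,1\}$ be $\mathcal F_n$-measurable. Let $Z_n$ be $\mathcal F_{n+1}$-measurable, with values in a fixed interval of length $\ell$, and suppose that $\mathbb E(Z_n\mid\mathcal F_n)=m$ when $I_n=1$. Call $Z_n$ selected if $I_n=1$. For $t\ge1$ and $\varepsilon>0$, the probability that at least $t$ terms are selected and the first $t$ have average above $m+\varepsilon$ is at most $e^{-2t\varepsilon^2/\ell^2}$.*

*Proof.* Take $\lambda=4\varepsilon/\ell^2$. A centered variable $X$ with range of length $\ell$ satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2\ell^2/8}$ [Hoeffding, 1963]. Hence $\exp\sum_{k\le n}I_k\big(\lambda(Z_k-m)-\lambda^2\ell^2/8\big)$ is a nonnegative supermartingale starting at 1. On the stated event it exceeds $e^{2t\varepsilon^2/\ell^2}$ at some time, so the maximal inequality gives the bound. □

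Call a round *accurate* if $|\hat\rho_d-\rho_d|\le b_d$ for every source $d$.

**Lemma 2.** *The expected total number of inaccurate rounds is at most $D$.*

*Proof.* Round 1 is accurate. Fix $n\ge2$ and a source $d$, and suppose that $P^d=t\ge1$. For $\sigma:\mathcal X_d\to\{-1,1\}$, put

$$
c(\sigma)=\mathbb E\big[\sigma(x_d)(y_1-\bar y_1)\big],\qquad
\hat c(\sigma)=\frac1t\sum_{i=1}^t\sigma(u_i)(v_i-\bar y_1).
$$

Then $\max_\sigma c(\sigma)=\rho_d$, and $\max_\sigma\hat c(\sigma)$ is $\hat\rho_d$ with $\bar v$ replaced by $\bar y_1$. This replacement changes $\hat\rho_d$ by at most $|\bar v-\bar y_1|$, which equals $|\hat c(\sigma)-c(\sigma)|$ for $\sigma\equiv1$. Since $\hat c-c$ is odd in $\sigma$,

$$|\hat\rho_d-\rho_d|\le2\max_\sigma\big(\hat c(\sigma)-c(\sigma)\big).$$

The past determines whether a round is a probe that observes $d$. So Lemma 1 applies to each $\hat c(\sigma)$, with $\ell=2$ and $\varepsilon=b_d/2$, and gives probability at most $e^{-tb_d^2/8}=n^{-KM}$. A union bound over $t<n$ and $\sigma$ yields

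$$\mathbb P\big(|\hat\rho_d-\rho_d|>b_d\big)\le n\,(2n^{-K})^M\le4n^{-3}.$$

Sum over $d$ and $n\ge2$, using $\sum_{n\ge2}4n^{-3}<1$. □

### B. Regret Bounds for Probing RS-UCB

The next theorem bounds the loss at all horizons at once.

**Theorem 1.** *Suppose that Assumption 1 holds and $\rho>0$. For Probing RS-UCB there is a random variable $W\ge0$, with $\mathbb EW\le2D+2S$, such that*

$$L_N\le\big(7H+32KMD\rho^{-2}\big)\ln N+W\qquad\text{for all }N\ge1.\tag{4}$$

*Proof.* Every round costs at most 1, and Lemma 2 accounts for the inaccurate rounds. We bound the cost of the accurate rounds $n\le N$.

*Probes.* The $R$ relevant sources have $\hat\rho_d+b_d\ge\rho$, and therefore so does every selected source. In a probe, some selected source also has $\hat\rho_d\le b_d$. For this source $2b_d\ge\rho$, so

$$P^d\le32KM\rho^{-2}\ln N.$$

The probe increases this counter by one. Hence there are at most $D(32KM\rho^{-2}\ln N+1)$ accurate probes.

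*UCB rounds.* Every selected source has $\rho_d\ge\hat\rho_d-b_d>0$, so $\mathcal O_n=\mathcal R$ by (3). Fix a suboptimal pair $(z,a)$ and an optimal action $a^*$ for $z$. Let $F_n(z,a)$ be the event that, in round $n$, both actions have been tried with $(\mathcal R,z)$ and

$$
\hat y_a(z)>\bar y_a(z)+\sqrt{\frac{3\ln n}{2T_a(z)}}
\quad\text{or}\quad
\hat y_{a^*}(z)<\bar y_{a^*}(z)-\sqrt{\frac{2\ln n}{T_{a^*}(z)}}.
$$

Apply Lemma 1 with $\ell=1$, letting $\mathcal F_k$ contain the past and $\boldsymbol x_k$. A union bound over the value of each counter gives $\mathbb P(F_n(z,a))\le n^{-2}+n^{-3}$. The event is empty for $n=1$, and these bounds sum to less than 1 over $n\ge2$.

Suppose that the UCB rule plays $a$ at $z$, with $T_a(z)\ge1$ and outside $F_n(z,a)$. Then all actions have been tried at $z$. The value (2) for $a$ is at least that for $a^*$, which is at least $\bar y_{a^*}(z)$. Thus

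$$\Delta_a(z)\le\big(\sqrt2+\sqrt{3/2}\big)\sqrt{\ln n/T_a(z)}\le\sqrt{7\ln N/T_a(z)}.$$

Each play increases $T_a(z)$. Counting the first play, there are at most $7\Delta_a(z)^{-2}\ln N+1$ plays outside the events $F_n(z,a)$, and each costs $\Delta_a(z)$.

Adding the costs proves (4) with

$$
W=D+\#\{\text{inaccurate rounds}\}+\sum_{(z,a)\text{ suboptimal}}\Delta_a(z)\big(1+\#\{n:F_n(z,a)\text{ occurs}\}\big),
$$

whose mean is at most $2D+2S$. □

**Corollary 1** (Corrected Claims A and B). *Under Assumption 1, Probing RS-UCB has the following guarantees.*

*(i) If $\delta_{\min}>0$, then $\overline{\mathrm{Reg}}_N\le A_1\ln N+A_2$ for every $N$.*

*(ii) If $\delta_{\min}>0$, then with probability 1, $\mathrm{Reg}_N(\boldsymbol x^N)\le A_1\ln N+A_2$ for all large $N$. The inequality holds for every $N$ if $A_2$ is replaced by a single random variable of mean at most $A_2$.*

*(iii) If $\delta_{\exp}>0$, then $\overline{\mathrm{Reg}}_N\le A_3\ln N+A_4$ for every $N$.*

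*Proof.* By (3), the coefficient in (4) is at most $A_1$ in (i) and (ii), and at most $A_3$ in (iii). Also $2D+2S\le\min(A_2,A_4)$. Taking expectations gives (i) and (iii).

For (ii), condition (4) on the whole information sequence. Later information is independent of the first $N$ rounds, so the left side becomes $\mathrm{Reg}_N(\boldsymbol x^N)$. The right side is at most $(A_1-H)\ln N+\overline W$, where $\overline W=\mathbb E(W\mid\boldsymbol x_1,\boldsymbol x_2,\dots)$ has mean at most $A_2$. If $H>0$, then almost surely $\overline W\le H\ln N$ for large $N$. If $H=0$, the regret is zero. □

**Remark 2.** We kept the width of [AS] in order to match their constants. With $b_d=\sqrt{8(M+3\ln n)/P^d}$, the probability in Lemma 2 is at most $n^{-2}$. The same proof then replaces $32KMD\rho^{-2}\ln N$ in (4) by $32D\rho^{-2}(M+3\ln N)$.

### C. The Original Algorithm with One Relevant Source

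There is no confounding when only one source is observed. In this case the loss of the unmodified algorithm eventually satisfies the claimed inequality.

**Proposition 1.** *Suppose that Assumption 1 holds with $R=1$, and that $\delta_{\exp}>0$. With probability 1, RS-UCB satisfies*

$$\limsup_{N\to\infty}\frac{L_N}{\ln N}\le2H+8KMD\,\delta_{\exp}^{-2}.$$

*If $\delta_{\min}>0$, the right side is at most $A_1/4$.*

*Proof.* If either selection rule is invoked infinitely often, it chooses each of its options infinitely often. Indeed, untried options come first. A tried option with a bounded counter has an index of order $\sqrt{\ln n}$, while one with a diverging counter has index $o(\sqrt{\ln n})$. If some counter stayed bounded, only options with bounded counters would eventually be chosen, which is impossible.

Hence $T^d\to\infty$ for every $d$. By Lemma 1 and the Borel–Cantelli lemma, $T^d(x)/T^d\to\mathbb P(x_d=x)$ almost surely, and so every $T_a^d(x)\to\infty$. When $d$ is selected, the action depends only on $x_{d,n}$ and the past. The same two lemmas therefore give $\hat y_a^d(x)\to\bar y_a^d(x)$, and then $\hat y_a^d\to\bar y_a$. It follows that $\widehat{\mathrm{Rel}}_d\to0$ for each irrelevant source, and $\liminf\widehat{\mathrm{Rel}}_d\ge\delta_{\exp}$ for the relevant one.

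An irrelevant source is thus selected only if $\sqrt{8KM\ln n/T^d}\ge\delta_{\exp}-o(1)$. With the relevant source, a suboptimal pair is played again only if $\sqrt{2\ln n/T_a(z)}\ge\Delta_a(z)-o(1)$. Solving for the counters and adding the costs gives the result. □

### D. Lower Bounds

We now justify the two differences between Corollary 1 and the claims of [AS]. The first example shows that the algorithm has to change. In both examples $K=M=2$, and we label the actions $0$ and $1$.

**Parity Problem:** Let $D>R\ge2$. The sources are independent bits, each equal to 1 with probability $1/3$. The reward $y_a$ is 1 if $a=x_1\oplus\dots\oplus x_R$, and 0 otherwise. Assumption 1 holds with $\mathcal R=\{1,\dots,R\}$. For $d\in\mathcal R$,

$$
\bar y_a=\tfrac12\big(1+(-1)^a3^{-R}\big),\qquad
\bar y_a^d(x)=\tfrac12\big(1+(-1)^{a+x}3^{1-R}\big).
$$

So $\delta_{\exp}\ge\delta_{\min}=3^{-R}$ and $p_{\min}=1/3$, and the hypotheses of both claims hold.

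**Theorem 2.** *On the parity problem, with probability 1, RS-UCB has $L_N>N^{2/3}$ for all large $N$. Consequently*

$$
\liminf_{N\to\infty}\frac{\overline{\mathrm{Reg}}_N}{N^{2/3}}\ge1
\qquad\text{and}\qquad
\liminf_{N\to\infty}\frac{\mathrm{Reg}_N(\boldsymbol x^N)}{N^{2/3}}\ge1\quad\text{almost surely}.
$$

*In particular, Claims A and B are false for every $R\ge2$.*

*Proof.* Here $L_N$ is the number of zero rewards. Let $B_N$ be the number of rounds $n\le N$ with $\mathcal O_n\ne\mathcal R$. Such a round leaves a relevant bit unobserved, so given the past its reward is zero with probability at least $1/3$. By the Azuma–Hoeffding inequality,

$$\mathbb P\big(L_N<B_N/3-N^{2/3}\big)\le e^{-N^{1/3}/2}.$$

By the Borel–Cantelli lemma and the strong law of large numbers, almost surely the following hold for all large $N$:

(a) $L_N\ge B_N/3-N^{2/3}$;

(b) every value of $\boldsymbol x_{\mathcal R}$ occurs at least $3^{-R}N/3$ times in the rounds $n\le N/2$.

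Suppose that $L_N\le N^{2/3}$ for such an $N$. By (a), $B_N\le6N^{2/3}$. We derive a contradiction when $N$ is large by comparing the indices in a round $n\in(N/2,N]$.

Fix $d\in\mathcal R$, a bit $x$ and an action $a$. Since $R\ge2$, some value of $\boldsymbol x_{\mathcal R}$ has $x_d=x$ and parity $a$. In all but at most $B_N+L_N\le7N^{2/3}$ of its occurrences up to round $N$, source $d$ was observed and $a$ was played. By (b), $T_a^d(x)\ge cN$ with $c=3^{-R}/4$.

At most $N^{2/3}$ rewards are zero. Hence all the estimates $\hat y_a^d(x)$, and their weighted averages $\hat y_a^d$, lie in $[1-c^{-1}N^{-1/3},1]$. The weights in (1) sum to 1, so

$$
\mathrm{ind}_d\le c^{-1}N^{-1/3}+\sqrt{\frac{32\ln N}{cN}}=O(N^{-1/3})\qquad\text{for all }d\in\mathcal R.
$$

The irrelevant source $D$ has been observed at most $B_N$ times, so

$$\mathrm{ind}_D\ge\sqrt{\frac{32\ln(N/2)}{6N^{2/3}}}\ge N^{-1/3}\sqrt{\ln N}.$$

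For large $N$, source $D$ therefore outranks every relevant source in every round $n\in(N/2,N]$. This gives $B_N\ge N/2$, contradicting $B_N\le6N^{2/3}$.

The two consequences follow from Fatou's lemma and from its conditional form given the information sequence. □

The step of [AS] that fails is Lemma 1(i), which asserts that $|\hat y_a^d(x)-\hat y_a^d|$ converges to $\delta_a^d(x)$. For $R\ge2$, the rounds counted by $T_a^d(x)$ are chosen using the other observed sources. Their rewards need not have mean $\bar y_a^d(x)$.

The second example shows that no change of algorithm can rescue Claim A at every horizon.

**Two-Source Problem:** Let $D=2$ and $R=1$, and let the sources be independent fair bits. In instance $r\in\{1,2\}$, the reward $y_a$ given $\boldsymbol x$ is Bernoulli, with mean $3/4$ if $a=x_r$ and $1/4$ otherwise. Both instances satisfy Assumption 1, with $\delta_{\min}=1/4$ and the same constants $A_1,A_2$.

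**Theorem 3.** *For every policy and every $N$, on one of these two instances, $\mathrm{Reg}_N(\boldsymbol x^N)\ge\sqrt N/16$ with positive probability.*

*Proof.* The function $\mathrm{Reg}_N(\cdot)$ does not depend on how the information sequence is drawn, and every sequence has probability $4^{-N}>0$. It suffices to bound the average of this function under any convenient law.

Put $\varepsilon=1/(2\sqrt N)$. Independently in each round, let $x_1$ be a fair bit, and obtain $x_2$ by flipping it with probability $\varepsilon$. Let $\mathbb P_r$ be the law of the run with this information and the rewards of instance $r$.

Under either law, the observed bit is fair and independent of the past. Given that bit and the action, the reward has mean $\frac12\pm\frac14$ if source $r$ was selected, and $\frac12\pm(\frac14-\frac\varepsilon2)$ if the other was. The sign is positive when the action equals the observed bit. If no source is selected, the mean is $\frac12$ under both laws.

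Bernoulli laws satisfy $\mathrm{KL}(p,q)\le(p-q)^2/(q(1-q))$. So each round adds at most $4\varepsilon^2/3$ to the divergence between the two laws of the observed history, and the total is at most $1/3$. By Pinsker's inequality, their total variation distance is at most $\sqrt{1/6}<1/2$. Hence, for each $n\le N$,

$$\mathbb P_1(\mathcal O_n\ne\{1\})+\mathbb P_2(\mathcal O_n\ne\{2\})\ge\tfrac12.$$

When the relevant source is not selected, the action is wrong with conditional probability at least $\varepsilon$, and a wrong action costs $1/2$. Therefore $\mathbb E_1L_N+\mathbb E_2L_N\ge N\varepsilon/4=\sqrt N/8$. One of the two averages is at least $\sqrt N/16$, and so is $\mathrm{Reg}_N(\boldsymbol x^N)$ for some sequence in that instance. □

## VI. Extension to Action-Dependent Relevance

Section VI of [AS] lets the mean reward of action $a$ depend on its own set of sources $\mathcal R(a)$, where $\mathcal R=\bigcup_a\mathcal R(a)$ has $R$ elements. Action 1 may then fail to reveal a relevant source, so we let the probing action vary.

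Keep $P^{d,a}$, $\hat\rho_{d,a}$ and $b_{d,a}$ as in Section IV, using the probes that observed $d$ and played $a$. Give source $d$ the index $\max_a(\hat\rho_{d,a}+b_{d,a})$, attained at an action $a(d)$, and select the top $R$ sources. If some selected source has $\hat\rho_{d,a(d)}\le b_{d,a(d)}$, take the first such $d$ and probe with $a(d)$. Otherwise apply the UCB rule.

Put $\rho_{d,a}=\mathbb E\,\delta_a^d(x_d)$ and $\rho'=\min_{d\in\mathcal R}\max_a\rho_{d,a}$.

**Theorem 4.** *If the sources are independent and $\rho'>0$, then this algorithm satisfies*

$$L_N\le\big(7H+32K^2MD(\rho')^{-2}\big)\ln N+W'\qquad\text{for all }N,$$

*where $W'\ge0$ and $\mathbb EW'\le2KD+2S$.*

*Proof.* The probing action is determined by the past, so the proof of Lemma 2 applies to each of the $KD$ pairs $(d,a)$. In expectation, at most $KD$ rounds have an inaccurate pair. In every other round, all selected sources have index at least $\rho'$. A probe then increases a counter $P^{d,a(d)}$ that is at most $32KM(\rho')^{-2}\ln N$. In a UCB round, $\rho_{d,a(d)}>0$ for every selected $d$, so $\mathcal O_n=\mathcal R$. The rest of the proof of Theorem 1 is unchanged. □

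Since $\rho'$ is at least the minimal gap used in Theorem 4 of [AS], the cost of source selection is within the term $32K^2DM\delta_{\min}^{-2}\ln N$ stated there.

## VII. Conclusion and Future Work

The main theorem of [AS] is false as stated, and so is its distribution-dependent companion. Once relevance is measured on probes, both bounds follow from one deviation inequality and a count of rounds. They hold with the original assumptions and constants in expectation at every horizon, and the first also holds almost surely at all large horizons.

We leave one case open. For $R=1$, Proposition 1 controls the loss of the unmodified RS-UCB almost surely and asymptotically. We have not determined whether its expected regret satisfies Claim B at every finite horizon.

## References

[AS] O. Atan and M. van der Schaar. Discover relevant sources: A multi-armed bandit approach. Manuscript, University of California, Los Angeles.

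O. Atan and M. van der Schaar. Data-driven online decision making with costly information acquisition. arXiv:1602.03600, 2016 (revised version).

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

A. Goldenshluger and A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 3(1):230–261, 2013.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

H. Kano, J. Honda, K. Sakamaki, K. Matsuura, A. Nakamura, and M. Sugiyama. Good arm identification via bandit feedback. *Machine Learning*, 108, 2019. arXiv:1710.06360.

J. Kwon, V. Perchet, and C. Vernade. Sparse stochastic bandits. In *Conference on Learning Theory*, 2017. arXiv:1706.01383.

A. Merkov, D. Rohde, A. Gilotte, and B. Heymann. Confounding is a pervasive problem in real world recommender systems. arXiv:2508.10479, 2025.

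C. Tekin and M. van der Schaar. RELEAF: An algorithm for learning and exploiting relevance. arXiv:1502.01418, 2015.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Laboratories, 2003.
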